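\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\DeclareMathOperator{\sign}{sign}

\title{A Denoising Approach to the Privacy of\\ Heavy-Tailed Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The privacy of noisy gradient descent is usually established by composition or by Girsanov's theorem. Under $\alpha$-stable noise, the first diverges as the step size vanishes and the second does not apply. Existing R\'enyi guarantees for this noise depend on the dimension and on an undetermined constant, and their time-uniform versions assume a functional inequality along the dynamics.
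In this paper, we remove these restrictions for clipped gradients. We compare the denoising processes of two neighboring runs, which are related by a Doob transform, and deduce that Gaussian noise nearly commutes with any bounded measurable update. For $1<\alpha<2$, this yields: (1) a dimension-free R\'enyi bound for every order and step size, without convexity or smoothness, (2) a time-uniform bound with polynomial constants under weight decay, and (3) the optimal exponent of the clipping threshold in the finite-horizon bound. For $\alpha\le1$, no bound uniform in the step size exists. We complement these results by determining the exact worst-case privacy amplification by iteration for bounded non-convex updates under Gaussian noise.
\end{abstract}

\section{Introduction}

Noisy gradient descent is the standard method for learning under differential privacy \citep{bassily,abadi}, and its privacy loss is commonly measured by the R\'enyi divergence between runs on neighboring datasets \citep{mironov}. When only the last iterate is released, one can improve on step-by-step composition through shifted divergences \citep{feldman,altschuler} or through divergence flows and functional inequalities \citep{vempala,chourasia,ye}. Extensions beyond convex losses use H\"older gradients or bounded domains \citep{chien,asoodeh}, and there are non-convex losses for which hiding the iterates gives no gain \citep{annamalai,cebere}.

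These works concern Gaussian noise. Heavy-tailed noise, modeled by $\alpha$-stable laws, has been observed in stochastic gradient descent \citep{simsekli19} and studied for its effect on generalization \citep{dupuis24}, but its privacy is much less understood. \citet{simsekli24} proved a total variation guarantee of order $d^{(1+\alpha)/2}/n$ for regular dissipative losses, with $d$ parameters and $n$ records. \citet{dupuis25} obtained the first R\'enyi guarantees. In the pure-jump case, their bound at order $\beta$ is
\begin{equation}\label{eq:previous}
O\Big(\frac{\beta\, d^{1-\alpha/2}\,\Delta^2\,T}{\sigma^\alpha R^{2-\alpha}}\Big),
\end{equation}
where $\Delta$ is the sensitivity of the gradient, $\sigma$ the noise level, and $T$ the time horizon. The quantity $R$ is not evaluated and may depend on $(d,T,\beta)$. The factor $T$ is removed, at the price of a second factor $\beta$, by assuming a fractional Poincar\'e inequality. This leaves open whether heavy-tailed gradient descent has a R\'enyi guarantee that is determined by the parameters of the algorithm and remains finite for small steps.

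We answer this question with an idea from generative modeling. \citet{ren} treat diffusion, jump, and L\'evy-type denoising models together by observing that two denoising processes for the same noise differ by a generalized Doob transform \citep{chetrite}, so that the divergence between them equals an integrated score-matching loss. We apply this correspondence to the laws of two neighboring runs.

\subsection{Contributions}

Write $\alpha'=\alpha/(\alpha-1)$, and let $B$ be the clipping threshold.
\begin{itemize}
\item We prove that Gaussian noise can be moved past a bounded measurable update at a cost that depends on neither the dimension nor the R\'enyi order (Theorem~\ref{thm:commute}). Noise injected late in a run can therefore protect earlier steps, even when the updates are discontinuous.
\item For $1<\alpha<2$, we bound the privacy loss of the last iterate by a constant depending only on $\alpha$ times
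\[
\frac{\beta T}{n^2}\Big(\frac B\sigma\Big)^{\alpha'}
\]
when $\beta\le n$ and $T\ge(\sigma/B)^{\alpha'}$. Theorem~\ref{thm:main} covers all orders and horizons, and gives a time-uniform bound under weight decay without assuming a functional inequality.
\item We show that the exponent of $B$ cannot be lowered (Theorem~\ref{thm:lower}) and that the condition $\alpha>1$ is necessary (Theorem~\ref{thm:threshold}).
\end{itemize}
In addition, a separate argument identifies the exact worst case of amplification by iteration under Gaussian noise (Theorem~\ref{thm:gaussian}), an effect observed numerically by \citet{cebere}.

\subsection{Outline}

Section~\ref{sec:prelim} fixes the setting and recalls the tools that we borrow. Section~\ref{sec:framework} develops the denoising comparison for an arbitrary schedule of variances. Section~\ref{sec:examples} treats stable and Gaussian noise, and Section~\ref{sec:discussion} lists what remains open. Proofs are given in Appendices~\ref{app:framework} and~\ref{app:examples}.

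\section{Preliminaries}\label{sec:prelim}

In this section, we describe the algorithm and explain why its analysis cannot proceed one step at a time.

\subsection{Problem Setting and Notations}

Fix $\beta>1$ and put $\kappa=\beta(\beta-1)$. For probability measures $p\ll q$, define
\[
\M(p\|q)=\int\Big(\frac{\dif p}{\dif q}\Big)^\beta\dif q,\qquad D_\beta(p\|q)=\frac{\log\M(p\|q)}{\beta-1},
\]
and set both to $+\infty$ otherwise. The KL divergence $D_1$ satisfies $D_1\le D_\beta$. The functional $\M$ is jointly convex, and all these quantities are weakly lower semicontinuous and obey data processing \citep{vanerven}. We write $\gamma_r=\mathcal N(0,rI_d)$ for $r\ge0$ and $\TV(p,q)=\sup_A|p(A)-q(A)|$. A divergence between random variables means the divergence between their laws.

Two neighboring datasets give two chains in $\R^d$ with the same initial law,
\begin{equation}\label{eq:chain}
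x_k=a\,x_{k-1}+\eta\, b_k(x_{k-1})+\zeta_k,\qquad
x'_k=a\,x'_{k-1}+\eta\, b'_k(x'_{k-1})+\zeta_k .
\end{equation}
Here $\eta>0$ is the step size, $a=1-\eta\lambda\in(0,1]$ accounts for a weight decay $\lambda\ge0$, and the noise vectors $\zeta_k$ are independent of each other and of the initial state. Only the $N$-th iterate is released, and $T=N\eta$.

\begin{assumption}[Bounded Updates]\label{ass:bounded}
The maps $b_k,b'_k$ are Borel measurable, and $\|b'_k(x)\|\le B$ and $\|b_k(x)-b'_k(x)\|\le\Delta$ for all $k$ and $x$.
\end{assumption}

For the average of $n$ per-record gradients clipped to norm $B$, this holds with $\Delta=2B/n$ for any loss, and with the two datasets in either order. Minibatches are covered by conditioning on them, with $n$ replaced by the batch size.

Heavy-tailed gradient descent takes $\zeta_k=\sigma\eta^{1/\alpha}\xi_k$, where $\E e^{iu\cdot\xi_k}=e^{-\|u\|^\alpha}$ and $0<\alpha<2$. By subordination \citep{sato}, $\xi_k=\sqrt{S_k}\,z_k$, where $z_k\sim\gamma_1$ and the $S_k$ are independent copies of a positive variable $S$ with $\E e^{-uS}=e^{-(2u)^{\alpha/2}}$. Given the $S_k$, the noise is thus Gaussian with irregular variances
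\begin{equation}\label{eq:clock}
s_k=\sigma^2\eta^{2/\alpha}S_k .
\end{equation}
This conditioning was used for regular drifts by \citet{zhang} and \citet{wangwang}.

\subsection{Composition and Shifts}

The basic estimate for Gaussian noise is the following form of the shift-reduction lemma.

\begin{lemma}[Shift Reduction, \citealp{feldman}]\label{lem:shift}
Let $U,V$ be random vectors with $\|V\|\le h$. For every probability measure $q$ and every $\delta>0$,
\[
\M\big(\Law(U+V)*\gamma_\delta\,\big\|\,q*\gamma_\delta\big)\le e^{\kappa h^2/(2\delta)}\,\M(\Law(U)\|q).
\]
\end{lemma}

Applying it at each step with $\delta=s_k$ gives a privacy loss of order $\beta\Delta^2\sigma^{-2}T\eta^{1-2/\alpha}$, which diverges as $\eta\to0$. The reason is that most of the total variance arrives in a few large jumps, while composition pays for each step with the variance of that step. Shifted divergences can postpone the payment, but they need the intervening updates to keep nearby points close.

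\subsection{Denoising Markov Models}

Let a common noising process act on two laws $p$ and $q$, and let $f_t$ be the ratio of their densities at time $t$. In the framework of \citet{ren}, the backward process of $p$ is the Doob transform by $f_t$ of the backward process of $q$. The KL divergence between the two backward processes is then a time integral of a local loss, which for Brownian noise is $\frac12\E\|\nabla\log f_t\|^2$. Thus the divergence dissipated by noising is exactly the discrepancy between the two denoisers. We will use this correspondence at every R\'enyi order.

\section{Denoising Comparison of Noisy Iterations}\label{sec:framework}

In this section, we follow the two runs together with all their Gaussian smoothings. The smoothing stands for noise that the algorithm will inject later.

\subsection{Change of Measure}

Let $F=\dif p/\dif q$, let $v:\R^d\to\R^d$ be bounded and measurable, and let $r,\delta>0$. We consider the noising path
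\begin{equation}\label{eq:path}
Y_t=X+t\,v(X)+\sqrt{r+t\delta}\,Z,\qquad t\in[0,1],
\end{equation}
where $Z\sim\gamma_1$ is independent of $X$. Denote the density of $Y_t$ by $u_t$ when $X\sim p$ and by $w_t$ when $X\sim q$, and put $f_t=u_t/w_t$. The two \emph{denoisers} are the conditional laws $p_t^y$ and $q_t^y$ of $X$ given $Y_t=y$.

\begin{lemma}[Change of Measure]\label{lem:doob}
The denoisers are related by the Doob transform $p_t^y(\dif x)=F(x)f_t(y)^{-1}q_t^y(\dif x)$. If $\M(p\|q)<\infty$, then
\begin{equation}\label{eq:doob}
\M(p\|q)-\M(u_t\|w_t)=\int f_t^\beta w_t\,\big(\M(p_t^y\|q_t^y)-1\big)\dif y\ \ge\ \frac\kappa2\int f_t^\beta w_t\,\TV(p_t^y,q_t^y)^2\,\dif y.
\end{equation}
\end{lemma}

\subsection{Moving Noise Past an Update}

Along \eqref{eq:path}, each density is transported by the mean of $v$ under its own denoiser. The two velocities differ only as much as the denoisers do, and \eqref{eq:doob} bounds this difference by the divergence already dissipated. No derivative of $v$ appears, and we obtain the following inequality.

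\begin{theorem}[Approximate Commutation]\label{thm:commute}
Suppose that $\|v\|\le h$ and $\M(p\|q)<\infty$. Let $p^+,q^+$ be the images of $p,q$ under $x\mapsto x+v(x)$. For all $r\ge0$ and $\delta>0$,
\[
\M(p^+*\gamma_{r+\delta}\|q^+*\gamma_{r+\delta})\le e^{-4h^2/\delta}\,\M(p*\gamma_r\|q*\gamma_r)+\big(1-e^{-4h^2/\delta}\big)\,\M(p\|q).
\]
\end{theorem}

The right-hand side is a convex combination. After we spend variance $\delta$, the remaining variance $r$ passes through the update with weight $e^{-4h^2/\delta}$ and is lost otherwise.

\subsection{Meta-Bound}

Consider \eqref{eq:chain} with $\zeta_k\sim\gamma_{s_k}$ for deterministic $s_k>0$, and write $M_k=\M(x_k\|x'_k)$. For $0\le k_0<N$, call positive numbers $(\delta_k)_{k_0<k\le N}$ an \emph{allocation} if the reserves
\begin{equation}\label{eq:reserve}
r_N=0,\qquad r_{k-1}=a^{-2}(r_k+s_k-2\delta_k),\quad k_0<k\le N,
\end{equation}
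are all nonnegative. An allocation lets each step draw on the variance of later steps.

\begin{theorem}[Meta-Bound]\label{thm:meta}
Suppose that Assumption~\ref{ass:bounded} holds. Given an allocation, put $H_k=\eta^2\sum_{j=k}^N\delta_j^{-1}$ and $\Pi_k=e^{-4B^2H_k}$, with $\Pi_{N+1}=1$. Then
\begin{equation}\label{eq:meta}
M_N\le e^{\kappa\Delta^2H_{k_0+1}/2}\,\Pi_{k_0+1}M_{k_0}+\sum_{k=k_0+1}^Ne^{\kappa\Delta^2H_k/2}\,(\Pi_{k+1}-\Pi_k)\,M_{k-1}.
\end{equation}
\end{theorem}

The bound separates two effects:
\begin{enumerate}[label=(\arabic*)]
\item \textbf{Sensitivity cost.} The factors $e^{\kappa\Delta^2H_k/2}$ are the cost of composition with the allocated variances in place of the actual ones.
\item \textbf{Commutation cost.} The weights $\Pi_{k_0+1}$ and $\Pi_{k+1}-\Pi_k$ are nonnegative and sum to one. They record how far back the reserve travels before it is lost.
\end{enumerate}

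\section{Examples}\label{sec:examples}

We now consider the ranges $1<\alpha<2$ and $\alpha\le1$, and then Gaussian noise.

\subsection{Stable Noise with Finite Mean}

\paragraph{Privacy Guarantee.} Averaging Theorem~\ref{thm:meta} over the variances \eqref{eq:clock} gives our main result.

\begin{theorem}[Privacy of Heavy-Tailed Gradient Descent]\label{thm:main}
Let $1<\alpha<2$ and $\zeta_k=\sigma\eta^{1/\alpha}\xi_k$, and suppose that Assumption~\ref{ass:bounded} holds. There are constants $c,C>0$ depending only on $\alpha$ with the following properties.
\begin{enumerate}[label=(\arabic*)]
\item For every $\beta\ge1$, $\eta$, and $N$, with $\Lambda=\max\{B,\ \beta\Delta,\ \sigma T^{-1/\alpha'}\}$,
\[
D_\beta(x_N\|x'_N)\le C\beta\,\frac{\Delta^2}{\Lambda^2}\Big(\frac\Lambda\sigma\Big)^{\alpha'}T .
\]
\item Let $\lambda>0$, $\Lambda=\max\{B,\ \sigma\lambda^{1/\alpha'}\}$, and $\eta\le(\sigma/\Lambda)^{\alpha'}$. Put
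\[
\varepsilon^2=\frac{\Delta^2}{\Lambda^2}\Big(\frac\Lambda\sigma\Big)^{\alpha'}\Big(\frac{\Lambda}{\sigma\lambda}\Big)^{\alpha}.
\]
Then $\sup_ND_\beta(x_N\|x'_N)\le C\beta\varepsilon^2$ whenever $\beta\ge1$ and $\beta\varepsilon\le c$.
\end{enumerate}
\end{theorem}

In part (2), the horizon is replaced by $(\Lambda/\sigma\lambda)^\alpha$, which is the order of the waiting time for a jump of size $\Lambda/\lambda$ per coordinate.

\begin{corollary}[Continuous Time]\label{cor:sde}
Let $b,b'$ be locally Lipschitz and satisfy Assumption~\ref{ass:bounded}. Both bounds hold for the time-$T$ laws of $\dif x_t=(b(x_t)-\lambda x_t)\dif t+\sigma\dif L_t$ and of the same equation with $b'$, where $L$ is the isotropic $\alpha$-stable process and the initial laws agree.
\end{corollary}

\begin{example}[Clipped Gradient Descent]
Take $\Delta=2B/n$. If $\beta\le n$ and $T\ge(\sigma/B)^{\alpha'}$, then $B\le\Lambda\le2B$, and part (1) gives the bound $C\beta T(B/\sigma)^{\alpha'}/n^2$. For fixed $B,\sigma,\lambda>0$, part (2) gives $O(\beta/n^2)$ at all times and in all dimensions, for $\beta$ up to a constant multiple of $n$.
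\end{example}

\paragraph{Optimality.} For small $\Delta$, part (1) reads
\begin{equation}\label{eq:rewrite}
D_\beta(x_N\|x'_N)\le C\beta\,\frac{\Delta^2T^{2/\alpha'}}{\sigma^2}\,\max\Big\{1,\frac{BT^{1/\alpha'}}{\sigma}\Big\}^{\alpha'-2}.
\end{equation}
The factor before the maximum is the cost of shifting $\sigma L_T$ by $\Delta T$. The maximum has no Gaussian counterpart, since $\alpha'=2$ when $\alpha=2$. It cannot be avoided, because the common drift can filter out large jumps and store what remains.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $1<\alpha<2$, $\sigma=\eta=1$, $\lambda=0$, and $x_0=x'_0=0$. For each integer $J\ge1$ there is $c_J>0$ such that the following holds for arbitrarily large $N$. There are a dimension $d$, maps with $\|b'_k\|\le N^{1/J}$, and vectors with $\|e_k\|\le1$, for which $b_k=b'_k+\Delta e_k$ gives
\[
\liminf_{\Delta\to0}\Delta^{-2}D_1(x_N\|x'_N)\ge c_JN .
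\]
Consequently, the exponent $\alpha'-2$ in \eqref{eq:rewrite} cannot be replaced by a smaller one.
\end{theorem}

\begin{remark}[Comparison with \citealp{dupuis25}]
Part (1) of Theorem~\ref{thm:main} has the form \eqref{eq:previous}, with the factor $d^{1-\alpha/2}$ removed and with the explicit value $R=\sigma(\sigma/\Lambda)^{1/(\alpha-1)}$. Part (2) replaces the fractional Poincar\'e assumption by weight decay, and is linear in $\beta$ in the stated range. We bound the update itself, whereas \eqref{eq:previous} involves only its sensitivity. Theorem~\ref{thm:lower}, rescaled to $T=1$, shows that no bound proportional to $\Delta^2$ can be uniform in the step size, the dimension, and the common drift. Heat kernel estimates such as those of \citet{bogdan} also allow rough drifts, but their constants depend on the dimension.
\end{remark}

\subsection{Stable Noise with Infinite Mean}

For $\alpha\le1$, a bounded drift competes with the noise at arbitrarily small scales, and can leave a trace at infinitely many of them.

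\begin{theorem}[Failure for $\alpha\le1$]\label{thm:threshold}
Let $0<\alpha\le1$, $d=1$, and $\Delta>0$. There is a drift with $|b_t(x)|\le\Delta$, smooth in $x$, such that the solution of $\dif x_t=b_t(x_t)\dif t+\dif L_t$ with $x_0=0$ satisfies $D_1(x_1\|L_1)=\infty$. For its Euler scheme, the corresponding divergence tends to infinity as $\eta\to0$.
\end{theorem}

\subsection{Gaussian Noise}

Suppose that a record is used only in the first step. For contractive updates, \citet{feldman} showed that its R\'enyi privacy loss decays like $1/N$. Using a one-dimensional threshold loss, \citet{cebere} found numerical evidence that a weaker amplification survives for non-convex losses when the noise is large. We determine the worst case exactly. In place of the density ratio, the proof follows the function $h$ of the Doob transform that conditions on an output event.

Let $\Phi$ be the standard normal distribution function. A pair $(p,q)$ is $\mu$-Gaussian private \citep{dong} if $|\Phi^{-1}(\int h\,\dif p)-\Phi^{-1}(\int h\,\dif q)|\le\mu$ for all measurable $h$ with values in $(0,1)$. This implies $D_\beta(p\|q)\le\beta\mu^2/2$ for all $\beta\ge1$.

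\begin{theorem}[Exact Amplification]\label{thm:gaussian}
Let $\eta=a=1$ and $\zeta_k\sim\gamma_{\sigma^2}$. Suppose that Assumption~\ref{ass:bounded} holds and that $b_k=b'_k$ for $k\ge2$. Define a scalar chain by
\[
y_1=\Delta/2+\sigma z_1,\qquad y_k=y_{k-1}+B\sign(y_{k-1})+\sigma z_k,
\]
with independent standard normal $z_k$. In every dimension, the laws of $x_N$ and $x'_N$ are $\mu_N$-Gaussian private, where
\[
\mu_N=2\Phi^{-1}\big(\P(y_N>0)\big)\le\frac{\Delta}{\sigma\sqrt N}+\sqrt{2\pi}\,\frac{B\Delta}{\sigma^2}.
\]
The value $\mu_N$ is attained in dimension one.
\end{theorem}

Composition gives $\Delta/\sigma$, so iteration does amplify privacy when $B$ is small compared with $\sigma$, whatever the loss.

\section{Discussion}\label{sec:discussion}

We have shown that clipped gradient descent with $\alpha$-stable noise has a R\'enyi guarantee uniform in the step size exactly when $\alpha>1$. The guarantee is dimension-free, and the conjugate exponent $\alpha'$ takes the place of the Gaussian exponent $2$. The proof compares denoisers rather than trajectories, and so needs no regularity of the loss.

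Several questions remain. We have not optimized the constants in Theorem~\ref{thm:main}, and we do not claim that the time scale or the range of orders in part (2) is optimal. Our lower bounds use time-dependent updates, and those of Theorem~\ref{thm:lower} are not gradients, so a fixed loss may allow better estimates. Projections and amplification by subsampling are not treated.

\appendix

\section{Proofs for the Denoising Comparison}\label{app:framework}

\subsection{Shifts and Change of Measure}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Given $U=u$, the law of $U+V+\sqrt\delta Z$ is a mixture of the laws $\mathcal N(u+v,\delta I)$ with $\|v\|\le h$. By convexity, its moment $\M$ relative to $\mathcal N(u,\delta I)$ is at most $e^{\kappa h^2/(2\delta)}$. The claimed bound therefore holds for the joint laws of $U$ and the output. Now discard $U$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:doob}]
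The first assertion is Bayes' formula. It gives $f_t(y)^\beta\M(p_t^y\|q_t^y)=\int F^\beta\dif q_t^y$, and integrating against $w_t$ proves the equality in \eqref{eq:doob}. It remains to check that $\M(P\|Q)-1\ge\frac\kappa2\TV(P,Q)^2$. If $\beta\le2$, Pinsker's inequality gives
\[
\M-1\ge\log\M\ge(\beta-1)D_1\ge2(\beta-1)\TV^2\ge\kappa\TV^2 .
\]
If $\beta\ge2$, integrate $l^\beta\ge1+\beta(l-1)+\frac\kappa2(l-1)_+^2$ with $l=\dif P/\dif Q$, and use Jensen's inequality with $\int(l-1)_+\dif Q=\TV(P,Q)$.
\end{proof}

\subsection{Approximate Commutation}

\begin{proof}[Proof of Theorem~\ref{thm:commute}]
For $r=0$ the claim is data processing, so let $r>0$. We may assume that $F$ is bounded above and away from zero. Indeed, normalized truncations of $F$ converge to $F$ in $L^\beta(q)$, and each term in the claim is the $\beta$-th moment of a conditional expectation of $F$.

Put $V_t^p(y)=\int v\,\dif p_t^y$ and $V_t^q(y)=\int v\,\dif q_t^y$. Differentiating the Gaussian kernel in \eqref{eq:path} gives
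\[
\partial_tu_t=-\nabla\cdot(u_tV_t^p)+\tfrac\delta2\nabla\cdot\nabla u_t,\qquad
\partial_tw_t=-\nabla\cdot(w_tV_t^q)+\tfrac\delta2\nabla\cdot\nabla w_t .
\]
Every term here is bounded in $L^1(\dif y)$ uniformly in $t$. Moreover, $u_t$ and $w_t$ have Fisher information at most $d/r$, and $f_t$ obeys the same bounds as $F$. Hence $G(t)=\int f_t^\beta w_t$ is absolutely continuous, and we may integrate by parts:
\begin{align*}
G'(t)&=\int\beta f_t^{\beta-1}\partial_tu_t-(\beta-1)f_t^\beta\partial_tw_t\\
&=\kappa\int f_t^\beta w_t\Big((V_t^p-V_t^q)\cdot\nabla\log f_t-\frac\delta2\|\nabla\log f_t\|^2\Big)
\le\frac{\kappa}{2\delta}\int f_t^\beta w_t\,\|V_t^p-V_t^q\|^2 .
\end{align*}
So far this is the usual R\'enyi flow computation \citep{vempala,chourasia}. Since $\|V_t^p(y)-V_t^q(y)\|\le2h\,\TV(p_t^y,q_t^y)$, Lemma~\ref{lem:doob} closes the inequality:
\[
G'(t)\le\frac{4h^2}{\delta}\big(\M(p\|q)-G(t)\big).
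\]
Thus $\M(p\|q)-G(1)\ge e^{-4h^2/\delta}\big(\M(p\|q)-G(0)\big)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
Data processing for the map $x\mapsto ax+\eta b'_k(x)$, followed by Lemma~\ref{lem:shift}, gives
\begin{equation}\label{eq:composition}
M_k\le e^{\kappa\eta^2\Delta^2/(2s_k)}M_{k-1},\qquad M_0=1,
\end{equation}
so every $M_k$ is finite. Let $M_k(r)=\M(\Law(x_k)*\gamma_r\|\Law(x'_k)*\gamma_r)$. By \eqref{eq:reserve}, the variance $s_k+r_k$ splits as $a^2r_{k-1}+\delta_k+\delta_k$.

Apply Theorem~\ref{thm:commute} to the laws of $ax_{k-1}$ and $ax'_{k-1}$, with $v(y)=\eta b'_k(y/a)$, $r=a^2r_{k-1}$, and $\delta=\delta_k$. Then apply Lemma~\ref{lem:shift} with $V=\eta(b_k-b'_k)(x_{k-1})$ and the remaining variance $\delta_k$. With $\theta_k=e^{-4\eta^2B^2/\delta_k}$, this yields
\[
M_k(r_k)\le e^{\kappa\eta^2\Delta^2/(2\delta_k)}\big(\theta_kM_{k-1}(r_{k-1})+(1-\theta_k)M_{k-1}\big).
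\]
Iterate from $k=N$ down to $k_0+1$, and use $M_{k_0}(r_{k_0})\le M_{k_0}$.
\end{proof}

\section{Example Details}\label{app:examples}

\subsection{Upper Bounds for Stable Noise}

In this subsection, all constants depend only on $\alpha\in(1,2)$. We use the classical facts that $\P(S\ge t)\ge ct^{-\alpha/2}$ for $t\ge1$ and that $\E S^{-j}=2^{-j}\Gamma(1+2j/\alpha)/j!$. The latter gives $\E e^{t/S}\le\sum_{j\ge0}(Ct)^j/(j!)^{2/\alpha'}$, and hence
\begin{equation}\label{eq:mgf}
\log\E e^{t/S}\le C\big(t+t^{\alpha'/2}\big),\qquad t\ge0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to treat $\beta>1$. Condition on the variances \eqref{eq:clock}, so that $M_k$ is a function of $s_1,\dots,s_k$. By joint convexity, the unconditional moment $\M(x_N\|x'_N)$ is at most
\[
A_N:=\max_{0\le k\le N}\E M_k .
\]
This is finite by \eqref{eq:composition} and \eqref{eq:mgf}. Set $A_k=1$ for $k\le0$.

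\emph{Step 1: an allocation on one block.} Let $m\ge1$, $\tau=m\eta$, and $\ell=\tau^{1/\alpha'}/\sigma$, and suppose that
\begin{equation}\label{eq:small}
B\ell\le1,\qquad\beta\Delta\ell\le1 .
\end{equation}
Put $Z_m=\sum_{i\le m}i^{-1/\alpha}\le\alpha'm^{1/\alpha'}$ and $\pi_i=i^{-1/\alpha}/Z_m$. For an arbitrary horizon $N\ge1$, let $k_0=(N-m)_+$ and
\[
R_k=\sum_{j=k}^Ns_j,\qquad\delta_k=\tfrac14\pi_{N-k+1}R_k,\qquad k_0<k\le N .
\]
For $j\ge k$ we have $a^{-2j}R_j\le\sum_{i=k}^Na^{-2i}s_i$. Since the $\pi_i$ sum to one,
\begin{equation}\label{eq:leftover}
r_{k-1}=\sum_{j=k}^Na^{-2(j-k+1)}(s_j-2\delta_j)\ge\frac12\sum_{j=k}^Na^{-2(j-k+1)}s_j\ge\frac{R_k}2 .
\end{equation}
Thus $(\delta_k)$ is an allocation. Write $R_{N-i+1}=\sigma^2(i\eta)^{2/\alpha}S^{(i)}$, where each $S^{(i)}$ has the law of $S$ by stability. Then
\[
H:=H_{k_0+1}=\frac{4\eta^{2/\alpha'}Z_m^2}{\sigma^2}\sum_{i\le N-k_0}\frac{\pi_i}{S^{(i)}}\le4\alpha'^2\ell^2\sum_{i\le N-k_0}\frac{\pi_i}{S^{(i)}} .
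\]
By Jensen's inequality, \eqref{eq:mgf}, and \eqref{eq:small}, there are constants $u\in(0,1)$ and $C_1$ such that
\begin{equation}\label{eq:block}
\E e^{-4B^2H}\ge u,\qquad\E e^{\kappa\Delta^2(H+\ell^2)/2}-1\le\chi:=C_1\kappa\Delta^2\ell^2 .
\end{equation}

\emph{Step 2: finite horizon.} In \eqref{eq:meta}, the coefficient of $M_k$ is a function of $s_{k+1},\dots,s_N$, and so is independent of $M_k$. Take expectations. The weights sum to one, so dropping the factors $e^{\kappa\Delta^2H_k/2}$ costs at most $\chi A_N$. The weight of $M_{k_0}$ has mean at least $u$. Therefore
\[
\E M_N\le\chi A_N+(1-u)A_N+uA_{N-m}.
\]
This holds for every $N\ge1$. The right-hand side is nondecreasing in $N$ and at least one, so it also bounds $A_N$. If $\chi\le u/2$, we get $A_N\le(1-\chi/u)^{-1}A_{N-m}$, and hence
\begin{equation}\label{eq:finite}
\log A_N\le\frac{2\chi}{u}\Big\lceil\frac Nm\Big\rceil .
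\end{equation}

Now fix $N$, take $\Lambda$ as in part (1), and let $\tau_*=(\sigma/\Lambda)^{\alpha'}\le T$. Choose $c_0\in(0,1]$ with $C_1c_0^{2/\alpha'}\le u/2$. If $\eta\le c_0\tau_*$, take $m=\lfloor c_0\tau_*/\eta\rfloor$. Then $c_0\tau_*/2\le\tau\le c_0\tau_*$ and $\ell\le c_0^{1/\alpha'}/\Lambda$. So \eqref{eq:small} holds, $\chi\le u/2$, and \eqref{eq:finite} gives
\[
\log A_N\le C\kappa\frac{\Delta^2}{\Lambda^2}\frac{T}{\tau_*}.
\]
If $\eta>c_0\tau_*$, then \eqref{eq:composition} and \eqref{eq:mgf} give
\[
\log A_N\le CT\Big(\frac{\kappa\Delta^2}{\sigma^2}\eta^{2/\alpha'-1}+\Big(\frac{\kappa\Delta^2}{\sigma^2}\Big)^{\alpha'/2}\Big).
\]
Since $\alpha'>2$ and $\kappa\Delta^2\le\Lambda^2$, the same bound follows. Dividing by $\beta-1$ proves part (1).

\emph{Step 3: uniform bound.} Take $\Lambda$ as in part (2), $\tau_*=(\sigma/\Lambda)^{\alpha'}\le1/\lambda$, and $m=\lfloor\tau_*/\eta\rfloor$. Then $\tau_*/2\le\tau\le\tau_*$, $\ell\le1/\Lambda$, and $\varepsilon^2=\Delta^2\Lambda^{-2}(\lambda\tau_*)^{-\alpha}$. In particular, \eqref{eq:small} holds when $\beta\varepsilon\le1$.

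For $N>m$, put $\varrho=2/(\lambda\ell)^2$ and $\mathcal A=\{R_{N-m+1}\ge2\varrho\}$. Since $R_{N-m+1}$ has the law of $(\tau/\ell)^2S$,
\[
\P(\mathcal A)=\P\big(S\ge4(\lambda\tau)^{-2}\big)\ge c_1(\lambda\tau)^\alpha .
\]
On $\mathcal A$, extend the allocation of Step 1 to $k_0=0$ by
\[
\delta_{N-m-j}=\tfrac12(1-a)\varrho\,a^{-j},\qquad0\le j<N-m .
\]
By \eqref{eq:leftover} and induction, $r_{N-m-j}\ge\varrho a^{-j}$, so this is again an allocation. The extension increases $H$ by at most $2\eta^2/((1-a)^2\varrho)=\ell^2$.

Both $e^{-4B^2H}$ and $\mathbf 1_{\mathcal A}$ are nondecreasing functions of the independent variables $s_k$, and so they are nonnegatively correlated by Harris' inequality. The weight of $M_0=1$ therefore has mean at least
\[
u_0:=u\,e^{-4}c_1(\lambda\tau)^\alpha .
\]
For $N\le m$ the same is true by \eqref{eq:block}. The event $\mathcal A$ affects only the coefficients of the $M_k$ with $k\le N-m$, so each coefficient remains independent of its $M_k$. As in Step 2,
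\[
A_N\le\chi A_N+(1-u_0)A_N+u_0 .
\]
We have $\chi/u_0\le C\kappa\varepsilon^2$, which is at most $1/2$ when $\beta\varepsilon\le c$. Hence $\log A_N\le-\log(1-\chi/u_0)\le C\kappa\varepsilon^2$ for every $N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sde}]
The noise is additive and the drift is locally Lipschitz with linear growth. So the Euler scheme driven by the increments of $L$ converges almost surely at time $T$. Apply lower semicontinuity.
\end{proof}

\subsection{Lower Bounds for Stable Noise}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K\ge1$ be a constant to be fixed below, and let $m\ge\max\{4,K^2\}$ be an integer tending to infinity. Write $\{y\}_L$ for $y$ minus the nearest multiple of $L$, with ties broken so that this function is odd. Put
\[
L_j=2Km^{j+1/2},\qquad\psi_0(y)=\sin y,\qquad\psi_j(y)=2\{y\}_{L_j}/L_j\quad(j\ge1),
\]
so that $|\psi_j|\le1$.

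\emph{Construction.} We define blocks of steps recursively. Each block has its own coordinate $y$, called its root.
\begin{itemize}
\item A block of level $0$, or leaf, is a single step with drift $-\{y\}_{2\pi}$ on its root. At this step $e_k$ is the unit vector of the root. At all other steps $e_k=0$.
\item A block of level $j\ge1$ begins with $\lceil Km^{j-1/2}\rceil$ steps in which its root has drift $-\{y\}_{L_j}$, clipped to $[-m,m]$. It then repeats the following $m$ times: run a new block of level $j-1$, with root $\tilde y$, and for the next $m^{j-1}$ steps give $y$ the drift $m\psi_{j-1}(\tilde y)$.
\end{itemize}
The maps $b'_k$ consist of one block of level $J$. A block of level $j$ lasts between $m^j$ and $(2j+1)m^j$ steps. Only one coordinate has a drift at any step, so $\|b'_k\|\le m\le N^{1/J}$.

\emph{What a block computes.} Let $\Delta=0$. For a block of level $j$, put
\[
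U=m^{-j/2}\sum_k\sin(e_k\cdot\xi_k),
\]
where the sum is over its $m^j$ leaves. The terms are independent, symmetric, and bounded by one, so $\E U^4\le3$. Let $Y$ be the average of the $m^j$ values of $\psi_j(y)$ read by its parent. For the top block, let $Y=\psi_J(y)$ at time $N$. Denote by $E_j$ the maximum of $\|K^jY-U\|_2$ over the blocks of level $j$. Then $E_0=0$, and we claim that
\begin{equation}\label{eq:cascade}
E_j\le7E_{j-1}+42/K+o(1)\qquad\text{as }m\to\infty .
\end{equation}

Let $Y_i,U_i$ belong to the children of a block of level $j$, and put $V=m^{-1/2}\sum_iY_i$ and $W=K^{j-1}V$. Reverse the sign of all the noise in the coordinates of one child and its descendants. This preserves the law of the noise, negates that child's error $K^{j-1}Y_i-U_i$, and leaves the other children unchanged. The errors are thus orthogonal, and $\|W-U\|_2\le E_{j-1}$.

During the initial steps of the block, $\rho=|\{y\}_{L_j}|$ satisfies $\rho_k\le(\rho_{k-1}-m)_++|\xi_k^y|$, where $\xi_k^y$ is the noise on the root. Initially $\rho\le L_j/2$, so at the end of these steps $\rho$ is at most the sum of their $|\xi^y_k|$. Hence, whenever the root is read,
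\[
y\equiv m^{j+1/2}(V+\epsilon)\pmod{L_j},\qquad\E|\epsilon|\le(2j+2)\,m^{-1/2}\,\E|\xi^y_1|=o(1).
\]
Here we used $\alpha>1$. It follows that $K\psi_j(y)=\{V+\epsilon\}_{2K}$ almost surely, and
\[
|K\psi_j(y)-V|\le3\min\{|\epsilon|,K\}+3|V|\mathbf 1_{|V|\ge K/2}.
\]
Therefore $\|K^jY-W\|_2\le3\|W\mathbf 1_{|W|\ge K/2}\|_2+o(1)$. Finally,
\[
|W|\mathbf 1_{|W|\ge K/2}\le2|W-U|+2|U|\mathbf 1_{|U|\ge K/4},\qquad\|U\mathbf 1_{|U|\ge K/4}\|_2\le4\sqrt3/K,
\]
which proves \eqref{eq:cascade}. Choosing first $K$ and then $m$ large, we can ensure that $E_J(\E S^{-1})^{1/2}\le1/10$.

\emph{Conclusion.} Now let $Y,U$ belong to the top block. The parameter $\Delta$ shifts $\xi_k=\sqrt{S_k}z_k$ by $\Delta e_k$. By Gaussian differentiation given the $S_k$,
\[
\frac{\dif}{\dif\Delta}\E_\Delta Y\Big|_{\Delta=0}=\E[Y\Xi],\qquad\Xi=\sum_k\frac{e_k\cdot z_k}{\sqrt{S_k}} .
\]
The conditional difference quotients are dominated by the integrable variable $(\sum_kS_k^{-1})^{1/2}$, which justifies averaging over the $S_k$. We have $\|\Xi\|_2^2=m^J\E S^{-1}$, and Gaussian integration by parts gives $\E[U\Xi]=m^{J/2}\E\cos\xi_1^y=m^{J/2}/e$. Hence $\E[Y\Xi]\ge K^{-J}m^{J/2}/4$.

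Since $Y$ is a function of the last iterate and $|Y|\le1$, Pinsker's inequality gives $D_1\ge\frac12(\E_\Delta Y-\E_0Y)^2$. The lower limit in the theorem is therefore at least $K^{-2J}N/(32(2J+1))$.

If \eqref{eq:rewrite} held with an exponent $\nu$ in place of $\alpha'-2$, we would get $1\le2/\alpha'+\nu(1/J+1/\alpha')$ for every $J$. This forces $\nu\ge\alpha'-2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $\delta=\min\{\Delta,1/4\}$. Choose frequencies with $\omega_1^\alpha\ge4$, $\omega_{j+1}^\alpha\ge4\omega_j^\alpha$, and $\omega_{j+1}/\omega_j\to\infty$. On the disjoint intervals $I_j=[1-2\omega_j^{-\alpha},1-\omega_j^{-\alpha}]$, set
\[
b_t(x)=-\delta\,\omega_j^{\alpha-1}\sin(\omega_jx),
\]
and set $b_t=0$ elsewhere. Since $\alpha\le1$, we have $|b_t|\le\Delta$. The drift is uniformly Lipschitz on each $[0,t]$ with $t<1$ and bounded on $[0,1]$. So the solution is unique, and its Euler scheme converges to it at time $1$.

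By It\^o's formula, $\varphi_t(\omega)=\E\cos(\omega x_t)$ satisfies
\[
\partial_t\varphi_t(\omega)=-\omega^\alpha\varphi_t(\omega)-\omega\,\E[b_t(x_t)\sin(\omega x_t)].
\]
The drift-free gap before $I_j$ is much longer than $\omega_j^{-\alpha}$. Thus $\varphi_t(\omega_j)$ and $\varphi_t(2\omega_j)$ are $o(1)$ at the left end of $I_j$. On $I_j$, it follows that $|\varphi_t(2\omega_j)|\le2\delta+o(1)$, so that $\E\sin^2(\omega_jx_t)\ge1/5$ for large $j$. Hence
\[
\partial_t\varphi_t(\omega_j)\ge\omega_j^\alpha\big(\delta/5-\varphi_t(\omega_j)\big)\quad\text{on }I_j,
\]
and $\varphi_t(\omega_j)\ge\delta/10$ at its right end for large $j$.

After $I_j$, the noise multiplies this coefficient by $e^{-1}$, and the drift moves the state by at most $\delta\sum_{i>j}\omega_i^{-1}=o(\omega_j^{-1})$. So $\liminf_j\varphi_1(\omega_j)\ge\delta/(10e)$. By the Riemann--Lebesgue lemma, $x_1$ has no density. Since $L_1$ has one, $D_1(x_1\|L_1)=\infty$. The claim about the Euler scheme follows from lower semicontinuity.
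\end{proof}

\subsection{Gaussian Noise}

Call $H:\R\to(0,1)$ a \emph{profile} if it is nondecreasing and $H(-z)=1-H(z)$. We say that $H$ \emph{controls} a measurable function $h:\R^d\to(0,1)$ if
\[
\Phi^{-1}(h(x))-\Phi^{-1}(h(y))\le2\Phi^{-1}\big(H(\|x-y\|/2)\big)\qquad\text{for all }x,y .
\]
The next lemma combines the two-point maximum principle, as used by \citet{andrews}, with the transformed heat equation of \citet{borell}.

\begin{lemma}\label{lem:profile}
Suppose that $h$ and a profile $H$ are bounded away from $0$ and $1$. If $H$ controls $h$, then $H*\gamma_s$ controls $h*\gamma_s$ for every $s>0$.
\end{lemma}

\begin{proof}
Put $g=\Phi^{-1}\circ h$ and $G=\Phi^{-1}\circ H$. Mollifying $g$ preserves the hypothesis, and the conclusion passes to almost everywhere limits. So we may take $g$ Lipschitz. We may then replace $G$ by the odd Lipschitz function equal to $\frac12\sup_{\|x-y\|\le2z}(g(x)-g(y))$ for $z\ge0$. This lowers $H$ on $[0,\infty)$, and hence also lowers $H*\gamma_s$ there, by reflection.

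The functions $g_t=\Phi^{-1}(h*\gamma_t)$ and $G_t=\Phi^{-1}(H*\gamma_t)$ are bounded, uniformly Lipschitz in space, and continuous up to $t=0$. For $t>0$, both solve
\[
\partial_tg=\tfrac12\nabla\cdot\nabla g-\tfrac12g\|\nabla g\|^2 .
\]
Suppose that $\Psi(t,x,y)=g_t(x)-g_t(y)-2G_t(\|x-y\|/2)$ is positive at some point with $t\le s$. For a small fixed $\theta>0$ and all small $\epsilon>0$, the function
\[
\Psi-\theta t-\epsilon\sqrt{1+\|x\|^2}-\epsilon\sqrt{1+\|y\|^2}
\]
then attains a positive maximum on $[0,s]\times\R^{2d}$. At this point $\Psi>0$, $t>0$, $x\ne y$, and $\partial_t\Psi\ge\theta$.

Let $e=(x-y)/\|x-y\|$. The first-order conditions say that $\nabla g_t(x)$ and $\nabla g_t(y)$ both equal $G_t'e+O(\epsilon)$. Sum the second-order conditions in the direction $(e,-e)$ and in the directions $(e_i,e_i)$, where the $e_i$ form an orthonormal basis of $e^\perp$. This gives $\nabla\cdot\nabla g_t(x)-\nabla\cdot\nabla g_t(y)\le2G_t''+O(\epsilon)$. Consequently,
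\[
\theta\le\partial_t\Psi\le-\tfrac12(G_t')^2\,\Psi+O(\epsilon)\le O(\epsilon),
\]
which is false for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gaussian}]
By truncation, it suffices to consider tests $h$ with values in $[\epsilon,1-\epsilon]$. Such a test is controlled by $H(z)=\frac12+(\frac12-\epsilon)\sign z$. If $H$ controls $h$ and $\|b\|\le B$, then $z\mapsto H(z+B\sign z)$ controls $x\mapsto h(x+b(x))$, because the update increases distances by at most $2B$.

Alternate this observation with Lemma~\ref{lem:profile}, going backward from step $N$. The two means in the first step are at most $\Delta$ apart, so for each initial state $x$,
\[
\Phi^{-1}\big(\E[h(x_N)\mid x_0=x]\big)-\Phi^{-1}\big(\E[h(x'_N)\mid x'_0=x]\big)\le2\Phi^{-1}\big(\E H(y_N)\big)\le\mu_N .
\]
The same holds with the two chains exchanged. The map $t\mapsto\Phi(\Phi^{-1}(t)+\mu_N)$ is concave, so both inequalities survive averaging over $x$. The value $\mu_N$ is attained for $d=1$, $x_0=0$, $b'_1=0$, $b_1=\Delta$, and $b_k(x)=B\sign(x-\Delta/2)$, as $h$ tends to the indicator of $(\Delta/2,\infty)$.

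For the explicit bound, interpolate the noise of $(y_k)$ by a Brownian motion $\sigma W_t$. Once the path hits zero, its future is symmetric. With the standard formula for Brownian motion with drift, this gives
\begin{align*}
2\P(y_N>0)-1&=\P\big(\Delta/2+\sigma W_t+B\lfloor t\rfloor>0\text{ for all }t<N\big)\\
&\le\P\big(\Delta/2+\sigma W_t+Bt>0\text{ for all }t<N\big)\\
&=\Phi\Big(\frac{BN+\Delta/2}{\sigma\sqrt N}\Big)-e^{-B\Delta/\sigma^2}\Phi\Big(\frac{BN-\Delta/2}{\sigma\sqrt N}\Big)
\le\frac{\Delta}{\sigma\sqrt{2\pi N}}+\frac{B\Delta}{\sigma^2}.
\end{align*}
Splitting the first shift in the extremal example into $j$ equal parts shows that $\mu_N(\Delta)\le j\,\mu_N(\Delta/j)$. Since $2\Phi^{-1}((1+t)/2)\sim\sqrt{2\pi}\,t$ as $t\to0$, the bound follows by letting $j\to\infty$.
\end{proof}

\end{document}
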